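# On the limits of skip connections in deep Heaviside networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a deep Heaviside network can approximate a given function in the sup-norm if $a_\ell$ neurons in the $\ell$-th layer are connected to the input. If the gradients of the target span $r$ dimensions, the optimal error is of order $\prod_\ell(1+a_\ell/r)^{-1}$, up to multiplying the $a_\ell$ by a universal constant. The lower bounds of Kong, Chen, Langer and Schmidt-Hieber correspond to $r=1$. For the maximum and the median of $d$ numbers, the result holds with $r=d$ and all constants are universal. The proof rests on a plank theorem for the first Dirichlet eigenvalue.

## 1 Introduction

A neuron with the Heaviside activation $\mathbb I(t):=\mathbf 1(t\ge0)$ passes on one bit. A plain deep Heaviside network (DHN) therefore learns nothing more about its input after the first hidden layer. Kong, Chen, Langer and Schmidt-Hieber [1] study two remedies: skip connections from the input (skip-DHNs) and additional neurons with linear activation (lin-DHNs).

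For a fixed target, their lower bounds come from restricting the network to a line. If $a_\ell$ Heaviside neurons in layer $\ell$ are connected to the input, the restriction has at most $\prod_\ell(1+a_\ell)$ constant pieces [1, Theorems 1 and 3, Proposition 9]. They show that the resulting bound is attained for the univariate square function [1, Theorem 4]. In $d$ variables, their constructions extract the digits of each coordinate separately. This leaves $a_\ell/d$ neurons per coordinate, so the lower and upper bounds can differ by a factor of order $d$ in every layer.

We prove that the coordinatewise construction is optimal, up to a universal factor in the number of input-connected neurons. Put
$$\Phi_r(\mathbf a):=\prod_{\ell=1}^L\Big(1+\frac{a_\ell}{r}\Big)^{-1}.$$
For any order statistic of $d$ numbers in $[0,1]$, the best error lies between $\Phi_d(C\mathbf a)/6$ and $\Phi_d(\mathbf a/2)$, with $C$ universal (Theorem 3). For every continuously differentiable target, and for every function computed by a ReLU network, the same holds with $d$ replaced by the dimension of the span of the gradients and with prefactors depending on the target (Theorem 5). There is no restriction on the weights, the depth or the number of other neurons. Table 1 lists some consequences.

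**Table 1. Resources needed to approximate the maximum or the median on $[0,1]^d$ with error $\epsilon\le1/36$.** All entries hold up to universal constants.

| Resource | Lower bound from [1] | Exact order (Corollary 4) |
|---|---|---|
| first-layer width of a plain DHN | $1/\epsilon$ | $d/\epsilon$ |
| input-connected neurons per layer, given $L$ such layers | $\epsilon^{-1/L}$ | $1+d(\epsilon^{-1/L}-1)$ |
| layers, given $s$ input-connected neurons in each | $1+\dfrac{\ln(1/\epsilon)}{\ln(1+s)}$ | $1+\dfrac{\ln(1/\epsilon)}{\ln(1+s/d)}$ |

The first layer of a plain DHN has also been studied for exact representation [2] and memorization [3]. In one-bit sensing, counting cells gives lower bounds for recovering the entire input [4], and adaptive thresholds give exponentially small errors [5]. Counting cells cannot prove the results here. The maximum is within $\epsilon$ of a function with only $d\lceil1/(2\epsilon)\rceil$ convex pieces, and a decision tree finds it to this accuracy with $d+\lceil\log_2(1/\epsilon)\rceil$ linear tests. ReLU networks represent it exactly with $O(d)$ neurons; see [6, 7] for the maximum and the median at bounded depth.

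What separates a DHN from a decision tree is that earlier bits can move the threshold of a neuron but cannot change its direction. We use this to show that the directions alone determine a large ellipsoid of displacements that the network fails to detect somewhere, whatever the thresholds are (Theorem 1).

For one layer, this is a problem about covering by planks, and the first row of Table 1 can also be derived from Ball's plank theorem [8]. That theorem provides a cell containing a copy of the cube scaled by $1/(1+a_1)$, but iterating this gives only $\Phi_1(\mathbf a)$. We instead measure a cell by its first Dirichlet eigenvalue and prove an inequality that can be iterated over the layers (Proposition 2).

*Notation.* We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the sup-norm on $[0,1]^d$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite, and $G\succ0$ means that $G$ is positive definite. Throughout, $C:=23000$. No effort is made to reduce this constant.

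## 2 Input-connected neurons

### 2.1 Mathematical definition

**Definition 1.** Let $\mathbf a=(a_1,\dots,a_L)$ be a vector of non-negative integers with $a_1\ge1$. A *direction system* with profile $\mathbf a$ is a family $U=(u_{\ell j})_{\ell\in[L],\,j\in[a_\ell]}$ of vectors in $\mathbb R^d$. The class $\mathcal A(U)$ consists of all $g:\mathbb R^d\to\mathbb R$ that depend on $x$ only through bit vectors $z_1(x),\dots,z_L(x)$ of the form
$$z_\ell(x)=\Big(\mathbb I\big(u_{\ell j}^\top x-b_{\ell j}(z_1(x),\dots,z_{\ell-1}(x))\big)\Big)_{j\in[a_\ell]},$$
with arbitrary real-valued functions $b_{\ell j}$. We denote by $\mathcal A_d(\mathbf a)$ the union of these classes over all $U$ with profile $\mathbf a$, and set
$$\operatorname{err}(f,\mathbf a):=\inf_{g\in\mathcal A_d(\mathbf a)}\|f-g\|_\infty .$$

The three architectures of [1] are special cases. Let $p_\ell$ be the number of Heaviside neurons in the $\ell$-th hidden layer.

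- In a plain DHN, each layer sees only the previous one. The network belongs to $\mathcal A_d((p_1))$.
- In a skip-DHN, at most $s_\ell$ neurons of layer $\ell\ge2$ also receive a linear function of $x$. All other neurons in these layers are functions of earlier bits. The network belongs to $\mathcal A_d((p_1,s_2,\dots,s_L))$.
- In a lin-DHN, all hidden layers except the last also contain neurons with identity activation. By induction, each of these computes a fixed affine function of $x$ plus a linear combination of earlier bits. The network belongs to $\mathcal A_d((p_1,\dots,p_L))$, regardless of the number of linear neurons.

Our lower bounds hold for the whole class $\mathcal A_d(\mathbf a)$. Our upper bounds are attained by skip-DHNs, which can also be written as lin-DHNs.

### 2.2 Segments on which a network is constant

**Theorem 1.** *For every direction system $U$ in $\mathbb R^d$ with profile $\mathbf a$, there is a matrix $J\succ0$ with*
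$$(\det J)^{-1/(2d)}\ge\Phi_d(C\mathbf a)$$
*and the following property. Let $g\in\mathcal A(U)$, let $Q\subset\mathbb R^d$ be an open cube of side length $\rho$, and let $v^\top Jv<1$. Then $Q$ contains a segment $[x,x+\rho v]$ on which $g$ is constant.*

The proof is given in Appendix A.2. The matrix $J$ depends neither on the thresholds nor on the cube. We may therefore first choose a long vector $v$, and then a cube on which the target grows in the direction $v$.

To describe the effect of one layer, let $K$ be a bounded open convex set and let $G\succ0$. Define
$$\mathcal E_G(\psi):=\int\nabla\psi^\top G\,\nabla\psi\,dx,\qquad
\lambda_G(K):=\inf\Big\{\mathcal E_G(\psi):\psi\in H^1_0(K),\ \int\psi^2dx=1\Big\},$$
with $\lambda_G(\emptyset):=\infty$. If $G$ is close to $vv^\top$, a small eigenvalue forces $K$ to contain a long segment in the direction $v$.

**Proposition 2.** *Let $u_1,\dots,u_n\in\mathbb R^d$ be unit vectors, let $\Pi$ be the orthogonal projection onto their span, and let $h_1,\dots,h_n>0$ satisfy*
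$$\sum_jh_ju_ju_j^\top\preceq10^{-3}I. \tag{1}$$
*For every $G\succ0$ there is $D\succeq0$ with*
$$\operatorname{tr}D\le\operatorname{tr}(\Pi G)+4352\sum_j\frac{u_j^\top Gu_j}{h_j} \tag{2}$$
*such that the following holds. For every non-empty bounded open convex set $K$ and all $b_1,\dots,b_n\in\mathbb R$, there is an open convex set $P\subseteq K$ that meets none of the hyperplanes $\{u_j^\top x=b_j\}$ and satisfies*
$$\lambda_G(P)\le\lambda_{G+D}(K).$$

The proof is given in Appendix A.1. For evenly spread directions, $\sum_ju_ju_j^\top=(n/d)I$, one can take $h_j$ of order $d/n$. Then $\operatorname{tr}D$ is at most of order $(n/d)^2\operatorname{tr}G$, which corresponds to shrinking all lengths by the factor $d/n$.

The argument draws on several known ideas. Bang's proof of the plank theorem [9] selects a point by an extremal principle, and Nazarov [10] extended it to non-quadratic functionals. We select a probability density in this way and perturb it by linear tilts, as in stochastic localization [11]. We then confine it to one cell by combining an averaging argument of Lieb [12] with an inequality of Brascamp and Lieb [13]. The weights $h_j$ are a variant of Lewis weights [14]. Carrying an analytic notion of the size of a convex set through an induction is the scheme of Banaszczyk's vector balancing theorem [15]. Directional derivatives of densities are used for that purpose in [16]. Among these works, the proofs invoke only the inequality from [13].

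## 3 Approximation rates

### 3.1 Approximation of order statistics

For $k\in[d]$, let $f_k(x)$ be the $k$-th smallest coordinate of $x\in[0,1]^d$.

**Theorem 3.** *For all $d$, all $k\in[d]$ and every profile $\mathbf a$,*
$$\tfrac16\,\Phi_d(C\mathbf a)\le\operatorname{err}(f_k,\mathbf a)\le\Phi_d(\mathbf a/2).$$
*The upper bound is attained by a skip-DHN with $L+2$ hidden layers and width at most $2d^2+2\sum_\ell a_\ell$, whose last two hidden layers have no skip connections.*

The proofs for this section are in Appendix B. On every segment in the cube, parametrized by $[0,1]$, the function $f_k$ is 1-Lipschitz. The lower bounds of [1] therefore give no more than $\Phi_1(\mathbf a)/2$. With $d$ input-connected neurons in each layer, for example, they allow an error of order $(d+1)^{-L}$. Theorem 3 shows that the optimal error is $e^{-\Theta(L)}$, uniformly in $d$.

**Corollary 4.** *For all $d$, all $k\in[d]$ and $0<\epsilon\le1/36$, the resources needed to approximate $f_k$ with error $\epsilon$ have the orders given in the last column of Table 1.*

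In particular, Theorem 3 implies that a skip-DHN or lin-DHN of depth $L$ needs width at least $d\big((6\epsilon)^{-1/L}-1\big)/C$ to approximate the maximum with error $\epsilon$. It also shows that the factor $d$ in [1, Proposition 2(ii)] has the correct order.

### 3.2 Approximation of general functions

Let $f:[0,1]^d\to\mathbb R$ be non-constant and Lipschitz, and continuously differentiable on an open set $\Omega\subseteq(0,1)^d$ of full measure. This includes the non-constant $\beta$-Hölder functions with $\beta>1$ and the non-constant functions computed by ReLU networks. Define
$$r(f):=\dim\operatorname{span}\{\nabla f(x):x\in\Omega\}.$$
This is the smallest number of linear forms through which $f$ factors.

**Theorem 5.** *Let $f$ be as above and $r=r(f)$. There are constants $c_f,c_f'>0$, depending only on $f$, such that for every $L$ and every profile $\mathbf a$,*
$$c_f\,\Phi_r(C\mathbf a)\le\operatorname{err}(f,\mathbf a)\le c_f'\,\Phi_r(\mathbf a/2).$$
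*The upper bound is attained by a skip-DHN with $L+1$ hidden layers, the last of which has no skip connections.*

Within this class, additional smoothness does not improve the dependence on $\mathbf a$. Nor does it help that the target depends locally on a single variable, as the maximum does.

## 4 Discussion

A DHN has to fix in advance the directions in which it reads its input. Theorems 3 and 5 show that it then has to pay for all directions that matter anywhere in the domain. Up to a universal factor in the number of input-connected neurons, the digit extraction of [1] is the best use of them.

The exact value of this factor remains open. With our constant $C$, the new bounds improve on those of [1] only when $r$ is large. The proof selects a favourable cell, which may have small volume, so it does not give the same bounds in $L^2$. Finally, Theorem 5 counts only input-connected neurons. Its upper bound uses a wide last layer, and limits on the total number of parameters lead to the separate constraints studied in [1].

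## Appendix A Proofs of Section 2

### A.1 Proof of Proposition 2

We use the following result of Brascamp and Lieb [13, Theorem 6.2]. For non-empty bounded open convex sets $K_0,K_1$ and $t\in[0,1]$,
$$\lambda_G\big((1-t)K_0+tK_1\big)\le(1-t)\lambda_G(K_0)+t\lambda_G(K_1). \tag{3}$$
It is stated there for the Laplacian, and a linear change of variables gives the case $G\succ0$. Throughout this subsection, $\gamma_j:=u_j^\top Gu_j$.

**Lemma 6.** *Let $\psi\in H_0^1(K)$ satisfy $\int\psi^2=1$, and put $m:=\int x\psi^2dx$. For any $\delta_1,\dots,\delta_n>0$, the set*
$$P:=\{x\in K:|u_j^\top(x-m)|<\delta_j\text{ for all }j\}$$
*satisfies*
$$\lambda_G(P)\le\mathcal E_G(\psi)+\frac{\pi^2}4\sum_j\frac{\gamma_j}{\delta_j^2}.$$

*Proof.* Write $Tx:=(u_j^\top x)_{j\in[n]}$. For $\xi\in\mathbb R^n$, let $K_\xi$ be the set of $x\in K$ with $|u_j^\top x-\xi_j|<\delta_j$ for all $j$. Since
$$K_{(1-t)\xi+t\xi'}\supseteq(1-t)K_\xi+tK_{\xi'},$$
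inequality (3) and monotonicity of the eigenvalue show that $\xi\mapsto\lambda_G(K_\xi)$ is convex. It is finite exactly on the open convex set $\{\xi:K_\xi\ne\emptyset\}$.

On $\mathbb R^n$, define
$$\chi(y):=\prod_j\delta_j^{-1/2}\cos\Big(\frac{\pi y_j}{2\delta_j}\Big)\mathbf 1(|y_j|<\delta_j).$$
Then $\int\chi^2=1$, $\int\chi\nabla\chi=0$ and $\int\nabla\chi\nabla\chi^\top=\operatorname{diag}\big(\pi^2/(4\delta_j^2)\big)$. The function $\psi_\xi(x):=\psi(x)\chi(Tx-\xi)$ belongs to $H_0^1(K_\xi)$, and $q(\xi):=\int\psi_\xi^2dx$ is a probability density with mean $Tm$. As $P=K_{Tm}$, Jensen's inequality and Fubini's theorem give
$$\lambda_G(P)\le\int\lambda_G(K_\xi)q(\xi)\,d\xi\le\int\mathcal E_G(\psi_\xi)\,d\xi=\mathcal E_G(\psi)+\frac{\pi^2}4\sum_j\frac{\gamma_j}{\delta_j^2}.\qquad\square$$

It remains to find a function $\psi$ of low energy such that the mean of $\psi^2$ is far from the hyperplanes.

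*Proof of Proposition 2.* Note that (1) implies $h_j\le10^{-3}$ for all $j$.

**Step 1: Choice of $D$.** Consider the linear system
$$\omega_j=\frac{64\gamma_j}{h_j}+442\,h_j\sum_k(u_j^\top u_k)^2\omega_k,\qquad j\in[n].$$
By (1), the non-negative matrix $\big(442\,h_j(u_j^\top u_k)^2\big)_{j,k}$ has column sums below $1/2$. The Neumann series gives a positive solution with $\sum_j\omega_j\le128\sum_j\gamma_j/h_j$. Put
$$W:=\sum_j\omega_ju_ju_j^\top,\qquad D:=\Pi G\Pi+34W,\qquad\widetilde G:=G+D.$$
Then (2) holds, and $D$ depends neither on $K$ nor on the $b_j$. Since $u_j^\top\widetilde Gu_j=2\gamma_j+34\,u_j^\top Wu_j$, we have
$$\omega_jh_j\ge64\gamma_j\qquad\text{and}\qquad\omega_j\ge13\,h_j\,u_j^\top\widetilde Gu_j. \tag{4}$$

**Step 2: An extremal problem.** Let $\psi\in H_0^1(K)$ with $\int\psi^2=1$. Denote the mean and the covariance matrix of the density $\psi^2$ by $m$ and $\Sigma\succ0$. Put $F:=\int\nabla\psi\nabla\psi^\top$, so that $\mathcal E_G(\psi)=\operatorname{tr}(GF)$. Integration by parts gives
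$$w^\top y=-2\int w^\top(x-m)\,\psi\;y^\top\nabla\psi\,dx.$$
The Cauchy–Schwarz inequality then yields the uncertainty principle
$$(w^\top y)^2\le4\,(w^\top\Sigma w)(y^\top Fy),\qquad w,y\in\mathbb R^d. \tag{5}$$

Define
$$M_j:=u_j^\top m-b_j,\qquad\sigma_j:=\Big(\int(u_j^\top x-b_j)^2\psi^2dx\Big)^{1/2},\qquad V_j:=u_j^\top\Sigma u_j=\sigma_j^2-M_j^2.$$
Let $\phi_j$ be the even convex function with
$$\phi_j(0)=\phi_j'(0)=0,\qquad\phi_j''(t)=\frac{h_j}{\pi(t^2+h_j^2)}.$$
Then $|\phi_j'|\le1/2$, so $0\le\phi_j\le1/2$ on $[-1,1]$. Set
$$N_j:=\sigma_j\big(1-\phi_j(M_j/\sigma_j)\big),\qquad\mathcal F(\psi):=\mathcal E_{\widetilde G}(\psi)-\sum_j\omega_jN_j^{-2}.$$
We have $\sigma_j/2\le N_j\le\sigma_j$, and (5) with $w=y=u_j$ gives
$$\sigma_j^{-2}\le V_j^{-1}\le4\,u_j^\top Fu_j. \tag{6}$$
Hence $\mathcal F(\psi)\ge\operatorname{tr}\big((\widetilde G-16W)F\big)\ge\mathcal E_G(\psi)$, and minimizing sequences are bounded in $H_0^1(K)$. The $N_j$ are continuous under $L^2$-convergence, because $K$ is bounded. By Rellich's theorem and weak lower semicontinuity of the energy, $\mathcal F$ has a minimizer among the normalized functions.

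From now on, $\psi$ is such a minimizer. Since $\mathcal F\le\mathcal E_{\widetilde G}$,
$$\operatorname{tr}\big((G+\Pi G\Pi+18W)F\big)\le\mathcal F(\psi)\le\lambda_{\widetilde G}(K). \tag{7}$$

**Step 3: The second variation.** Fix $w\in\mathbb R^d$. For small $|\alpha|$, the function
$$\psi_\alpha:=\sqrt{1+\alpha w^\top(x-m)}\;\psi$$
is normalized and belongs to $H^1_0(K)$. When the energies of $\psi_\alpha$ and $\psi_{-\alpha}$ are added, the cross terms cancel. Thus
$$\tfrac12\big(\mathcal E_{\widetilde G}(\psi_\alpha)+\mathcal E_{\widetilde G}(\psi_{-\alpha})\big)=\mathcal E_{\widetilde G}(\psi)+\frac{\alpha^2}4\,w^\top\widetilde Gw+o(\alpha^2). \tag{8}$$

Fix $j$ and drop it from the notation. Dots denote derivatives with respect to $\alpha$ at zero. Both $M$ and $\sigma^2$ are affine in $\alpha$, so
$$\dot M=u^\top\Sigma w,\qquad\ddot M=0,\qquad\ddot\sigma=-\dot\sigma^2/\sigma.$$
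With $t:=M/\sigma$, differentiating $N=\sigma-\sigma\phi(M/\sigma)$ twice gives
$$-\sigma\ddot N=\phi''(t)(\dot M-t\dot\sigma)^2+\big(1-\phi(t)+t\phi'(t)\big)\dot\sigma^2.$$
Convexity of $\phi$ gives $t\phi'(t)\ge\phi(t)$, and we also have $t^2\phi''(t)\le1$. Therefore
$$-\sigma\ddot N\ge\phi''(t)\big[(\dot M-t\dot\sigma)^2+(t\dot\sigma)^2\big]\ge\tfrac12\phi''(t)\dot M^2.$$
Using $N\le\sigma$, we obtain
$$\frac{d^2}{d\alpha^2}N^{-2}\Big|_{\alpha=0}\ge-2N^{-3}\ddot N\ge\frac{\phi''(t)\dot M^2}{\sigma^4}=\frac{h\,(u^\top\Sigma w)^2}{\pi\sigma^2(M^2+h^2\sigma^2)}.$$
Minimality gives $\mathcal F(\psi_\alpha)+\mathcal F(\psi_{-\alpha})\ge2\mathcal F(\psi)$. Together with (8), this proves
$$\sum_j\frac{\omega_jh_j\,(u_j^\top\Sigma w)^2}{\sigma_j^2(M_j^2+h_j^2\sigma_j^2)}\le\frac\pi2\,w^\top\widetilde Gw\qquad\text{for all }w\in\mathbb R^d. \tag{9}$$

**Step 4: Distances from the hyperplanes.** We first show that
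$$|M_j|>h_j\sigma_j\qquad\text{for all }j. \tag{10}$$
If this fails for some $j$, then $V_j\ge\sigma_j^2/2$. Take $w=u_j$ in (9) and keep only the $j$-th term. This gives $\omega_j/(8h_j)\le(\pi/2)\,u_j^\top\widetilde Gu_j$, which contradicts (4) because $4\pi<13$.

Next, choose a basis $w_1,\dots,w_r$ of the span of the $u_j$ that is orthonormal for the inner product given by $\Sigma$. Then $\sum_i(u_j^\top\Sigma w_i)^2=V_j$. The matrix $Z:=\sum_iw_iw_i^\top$ satisfies $Z\Sigma Z=Z$, so (5) with $w=Zy$ yields $Z\preceq4F$. As $Z=\Pi Z\Pi$, it follows that $Z\preceq4\Pi F\Pi$. Summing (9) over $w=w_1,\dots,w_r$ and using (4) and (10), we get
$$\sum_j\frac{\gamma_jV_j}{\sigma_j^2M_j^2}\le\frac\pi{16}\operatorname{tr}(\Pi\widetilde G\Pi F).$$
By (4) and (6), also $\sum_j\gamma_j/\sigma_j^2\le\operatorname{tr}(WF)/16$. Now
$$\frac1{M_j^2}=\frac{V_j}{\sigma_j^2M_j^2}+\frac1{\sigma_j^2},\qquad\Pi\widetilde G\Pi=2\Pi G\Pi+34W,\qquad\frac{\pi^3}{64}<\frac12.$$
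Consequently,
$$\frac{\pi^2}4\sum_j\frac{\gamma_j}{M_j^2}\le\operatorname{tr}\big((\Pi G\Pi+18W)F\big). \tag{11}$$

Apply Lemma 6 with $\delta_j=|M_j|$. On the resulting set $P$, each function $u_j^\top x-b_j$ is non-zero and has the sign of $M_j$. By (11) and (7), $\lambda_G(P)\le\lambda_{\widetilde G}(K)$. $\square$

### A.2 Proof of Theorem 1

The directions of a layer need not be evenly spread. The next lemma provides suitable weights after a change of coordinates whose determinant is controlled.

**Lemma 7.** *Let $u_1,\dots,u_n$ be non-zero vectors spanning $\mathbb R^r$, and put $\tau:=r/n$. There are a matrix $A\succeq I$ and numbers $\eta_j>0$ such that the unit vectors $\hat u_j:=A^{-1/2}u_j/|A^{-1/2}u_j|$ satisfy*
$$\det A\le e^{2r},\qquad\tau\sum_j\eta_j\hat u_j\hat u_j^\top\preceq2I,\qquad\det\Big(I+\tau\sum_j\eta_j^{-1}\hat u_j\hat u_j^\top\Big)\le e^{2r}.$$

*Proof.* For $A,X\succ0$, define
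$$\Psi(A,X):=\operatorname{tr}(AX)-r-\ln\det(AX)+2\tau\sum_j\Big(\frac{u_j^\top Xu_j}{u_j^\top A^{-1}u_j}\Big)^{1/2},\qquad\Xi(A):=\min_{X\succ0}\Psi(A,X).$$
The sum of the first three terms is non-negative, and it tends to infinity if an eigenvalue of $AX$ tends to zero or infinity. Thus the minimum exists, and
$$0\le\Xi(A)\le\Psi(A,A^{-1})=2r.$$

The minimizer is unique. Indeed, two distinct positive definite matrices lie on a curve $X_t=B\operatorname{diag}(e^{tc_i})B^\top$ with $B$ invertible and $c\ne0$. Along this curve, $\operatorname{tr}(AX_t)$ is strictly convex, $\ln\det(AX_t)$ is affine, and each $(u_j^\top X_tu_j)^{1/2}$ is log-convex. For $A$ in a compact set, the minimizers stay in a compact set of positive definite matrices. By the envelope theorem, $\Xi$ is differentiable, and its derivative is the partial derivative of $\Psi$ in $A$ at the minimizer.

Let $A$ maximize $\Xi(A)-\ln\det A$ over $\{A\succeq I\}$. The maximum exists because $\Xi$ is bounded and continuous. Comparison with the identity matrix gives $\ln\det A\le2r$.

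The function $\Psi$ is unchanged by rescaling the $u_j$ and by the substitution
$$(A,X,u_j)\mapsto(B^{-\top}AB^{-1},\,BXB^\top,\,B^{-\top}u_j).$$
Taking $B=A^{1/2}$, we may compute at the point $A=I$, $u_j=\hat u_j$. Let $X$ be the minimizer there, and put $\eta_j:=(\hat u_j^\top X\hat u_j)^{1/2}$.

Adding a positive semidefinite matrix to $A$ preserves the constraint. The gradient of $\Xi(A)-\ln\det A$ is therefore negative semidefinite, that is,
$$X+\tau\sum_j\eta_j\hat u_j\hat u_j^\top-2I\preceq0.$$
This gives the second assertion. Stationarity in $X$ reads
$$X^{-1}=I+\tau\sum_j\eta_j^{-1}\hat u_j\hat u_j^\top.$$
Multiplying by $X$ and taking the trace gives $\operatorname{tr}X+\tau\sum_j\eta_j=r$. Hence
$$2r\ge\Xi=\ln\det X^{-1}+\tau\sum_j\eta_j\ge\ln\det X^{-1},$$
which is the third assertion. $\square$

*Proof of Theorem 1.* We construct matrices $J_0=I,J_1,\dots,J_L\succ0$, depending only on $U$, with
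$$\det J_\ell\le(1+Ca_\ell/d)^{2d}\det J_{\ell-1} \tag{12}$$
and the following property.

**(H$_\ell$)** For every $g\in\mathcal A(U)$, every open cube $Q$ of side length $\rho$ and every $G\succ0$, there is a non-empty open convex set $P\subseteq Q$ on which $z_1,\dots,z_\ell$ are constant and which satisfies $\lambda_G(P)\le\pi^2\rho^{-2}\operatorname{tr}(GJ_\ell)$.

For $\ell=0$, take $P=Q$. The normalized product of cosines on $Q$ has $\int\nabla\psi\nabla\psi^\top=\pi^2\rho^{-2}I$, which proves (H$_0$).

Suppose that $J_{\ell-1}$ has been constructed. Zero directions in layer $\ell$ can be discarded, since their bits are determined by the earlier ones. Let $n\le a_\ell$ directions remain, and let $r$ be the dimension of their span. If $n=0$, put $J_\ell:=J_{\ell-1}$.

Otherwise, we change coordinates. Under $x\mapsto Bx$, the objects transform as
$$u\mapsto B^{-\top}u,\qquad G\mapsto BGB^\top,\qquad J\mapsto B^{-\top}JB^{-1}.$$
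This preserves $\lambda_G(P)$, $\operatorname{tr}(GJ)$ and the ratio of determinants in (12). First choose coordinates in which $J_{\ell-1}=I$. Apply Lemma 7 in the span of the directions, and extend $A$ by the identity on the orthogonal complement. Then change coordinates by $B=A^{1/2}$. Now $J_{\ell-1}=A^{-1}\preceq I$, and the normalized directions are the $\hat u_j$.

The weights $h_j:=\tau\eta_j/2000$ satisfy (1). In the current coordinates, define
$$J_\ell:=I+\Pi+4352\sum_jh_j^{-1}\hat u_j\hat u_j^\top.$$
This matrix is the identity on the orthogonal complement of the span. On the span, since $\tau\le1$, it is bounded by $(3000/\tau)^2\big(I+\tau\sum_j\eta_j^{-1}\hat u_j\hat u_j^\top\big)$. Lemma 7 therefore gives
$$\frac{\det J_\ell}{\det J_{\ell-1}}\le\Big(\frac{3000e^2n}r\Big)^{2r}\le\Big(1+\frac{Cn}r\Big)^{2r}\le\Big(1+\frac{Ca_\ell}d\Big)^{2d}.$$
The last step uses that $t\mapsto(1+c/t)^t$ is increasing for $c>0$. This proves (12).

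To verify (H$_\ell$), fix $G$ and take $D$ from Proposition 2. Apply (H$_{\ell-1}$) with the matrix $G+D$ to obtain a set $K$. The thresholds of layer $\ell$ are constant on $K$. Proposition 2 gives a set $P\subseteq K$ on which $z_\ell$ is also constant, and by (2),
$$\lambda_G(P)\le\lambda_{G+D}(K)\le\pi^2\rho^{-2}\operatorname{tr}(G+D)\le\pi^2\rho^{-2}\operatorname{tr}(GJ_\ell).$$
This completes the induction.

Return to the original coordinates and put $J:=J_L$. The determinant bound follows from (12). Let $v\neq0$ satisfy $v^\top Jv<1$, and take $G=vv^\top+\delta I$ with $\delta>0$ so small that $\operatorname{tr}(GJ)<1$. By (H$_L$), the function $g$ is constant on an open convex set $P\subseteq Q$ with $\lambda_G(P)<\pi^2\rho^{-2}$.

Suppose that $P$ contains no segment $[x,x+\rho v]$. Then every line $t\mapsto x+tv$ meets $P$ in a parameter interval of length at most $\rho$. Wirtinger's inequality on these intervals gives
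$$\int(v^\top\nabla\psi)^2\ge\pi^2\rho^{-2}\int\psi^2\qquad\text{for all }\psi\in H_0^1(P).$$
This contradicts the bound on $\lambda_G(P)$. $\square$

## Appendix B Proofs of Section 3

The upper bounds use the mixed radix digit extraction of [1], applied to several linear forms in parallel.

**Lemma 8.** *Let $y_1,\dots,y_r:[0,1]^d\to[0,1]$ be affine, and put $S:=\sum_\ell a_\ell$. There are $L$ hidden layers of a skip-DHN, with width at most $S$ and at most $a_\ell$ input-connected neurons in layer $\ell$, and affine functions $\hat y_i$ of the last layer such that $|\hat y_i-y_i|\le\Phi_r(\mathbf a/2)$ for all $i\in[r]$.*

*Proof.* Assign $n_{\ell i}$ input-connected neurons of layer $\ell$ to $y_i$. Put $\Delta_{\ell i}:=\prod_{k\le\ell}(n_{ki}+1)^{-1}$, $\tilde y_{0i}:=0$ and
$$\tilde y_{\ell i}:=\tilde y_{\ell-1,i}+\Delta_{\ell i}\sum_{t=1}^{n_{\ell i}}\mathbb I\big(y_i-\tilde y_{\ell-1,i}-t\Delta_{\ell i}\big).$$
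Layer $\ell$ computes the bits in this sum and copies all earlier bits via $z=\mathbb I(z-1/2)$. By induction, $0\le y_i-\tilde y_{\ell i}\le\Delta_{\ell i}$. Set $\hat y_i:=\tilde y_{Li}+\Delta_{Li}/2$.

If $a_\ell\ge r$, take $n_{\ell i}=\lfloor a_\ell/r\rfloor\ge a_\ell/(2r)$. Assign the neurons of the remaining layers to the indices $i$ in cyclic order. In those layers $n_{\ell i}\in\{0,1\}$, and each index receives at least $\sum_{\ell:a_\ell<r}a_\ell/r-1$ neurons in total. Since $2^t\ge1+t/2$ for $t\ge0$, we obtain $\Delta_{Li}\le2\Phi_r(\mathbf a/2)$. $\square$

*Proof of Theorem 3.* Let $g\in\mathcal A(U)$, and take $J$ from Theorem 1. By Hadamard's inequality, some index $i$ satisfies
$$\sqrt{(J^{-1})_{ii}}\ge(\det J)^{-1/(2d)}\ge\Phi_d(C\mathbf a).$$
For $t\in(0,1)$, the vector $v:=tJ^{-1}e_i/\sqrt{(J^{-1})_{ii}}$ has $v^\top Jv=t^2<1$ and $v_i\ge t\Phi_d(C\mathbf a)$.

Let $Q$ be a cube on which $x_i\in(1/3,2/3)$, some $k-1$ other coordinates lie in $(0,1/3)$, and the remaining ones lie in $(2/3,1)$. On $Q$ we have $f_k(x)=x_i$. By Theorem 1, $g$ is constant on a segment along which $f_k$ changes by $v_i/3$. Thus $\|f_k-g\|_\infty\ge v_i/6$, and letting $t\to1$ proves the lower bound.

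For the upper bound, apply Lemma 8 with $y_i=x_i$ to obtain $\hat x$. Since $f_k$ is 1-Lipschitz for the maximum norm, it suffices to compute $f_k(\hat x)$ exactly. Layer $L+1$ copies all bits and computes $\mathbb I(\hat x_i-\hat x_{i'})$ for $i>i'$. The rank $R_i\in[d]$ of $\hat x_i$, with ties broken by index, is an affine function of these comparisons.

For each $i$, let $z$ run through the bits of $\hat x_i$ and the constant $1$. Layer $L+2$ computes
$$z\,\mathbb I(R_i-k')=\mathbb I\big(R_i-k'-d(1-z)\big),\qquad k'\in\{k,k+1\}.$$
This takes at most $2(S+d)$ neurons, and
$$f_k(\hat x)=\sum_i\hat x_i\big(\mathbb I(R_i-k)-\mathbb I(R_i-k-1)\big)$$
is a linear combination of them. $\square$

*Proof of Corollary 4.* By Theorem 3, for the profile $(s,\dots,s)$ of length $L$, the condition $(1+Cs/d)^L\ge1/(6\epsilon)$ is necessary and the condition $(1+s/(2d))^L\ge1/\epsilon$ is sufficient.

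Put $t:=\epsilon^{-1/L}$. For $\epsilon\le1/36$,
$$(6\epsilon)^{-1/L}-1\ge\max(\sqrt t,\,t/6)-1\ge(t-1)/12.$$
Together with $s\ge1$, this gives the second row of Table 1. The first row is the case $L=1$, in which the construction is a plain DHN. For the third row, take logarithms. The claim follows from $\ln(1/(6\epsilon))\ge\frac12\ln(1/\epsilon)$, $\ln(1+Cy)\le C\ln(1+y)$ and $\ln(1+y/2)\ge\frac12\ln(1+y)$ for $y\ge0$. $\square$

*Proof of Theorem 5.* Let $R$ be the span of the gradients of $f$, identified with $\mathbb R^r$ through an orthonormal basis. Let $\Pi_R$ be the orthogonal projection onto $R$. Choose points $x^{(1)},\dots,x^{(r)}\in\Omega$ whose gradients form a basis of $R$. There is $\theta>0$ such that
$$\max_i|\nabla f(x^{(i)})^\top v|\ge2\theta|v|\qquad\text{for all }v\in R.$$
Choose an open cube $Q\subset R$ centred at zero, with side length $\rho$ so small that, for all $i$, the set $x^{(i)}+Q$ lies in $\Omega$ and $|\nabla f-\nabla f(x^{(i)})|\le\theta$ on it. The numbers $\theta$ and $\rho$ depend only on $f$.

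Let $g\in\mathcal A(U)$. The functions $y\mapsto g(x^{(i)}+y)$ on $R$ all belong to $\mathcal A(U')$ for the same direction system $U'=(\Pi_Ru_{\ell j})$. Theorem 1 in dimension $r$ gives a matrix $J$ with an eigenvalue at most $\Phi_r(C\mathbf a)^{-2}$. A corresponding eigenvector $v$ of length $\Phi_r(C\mathbf a)/2$ satisfies $v^\top Jv<1$.

Choose $i$ with $|\nabla f(x^{(i)})^\top v|\ge2\theta|v|$. Then $g$ is constant on a segment $[x,x+\rho v]\subset x^{(i)}+Q$, along which $f$ changes by at least $\theta\rho|v|$. This proves the lower bound with $c_f=\theta\rho/4$.

For the upper bound, let $\Lambda$ be the Lipschitz constant of $f$. The weak gradient of $f$ takes values in $R$. By mollification,
$$|f(x)-f(x')|\le\Lambda|\Pi_R(x-x')|\qquad\text{for all }x,x'\in[0,1]^d.$$
Each coordinate of $\Pi_Rx$ ranges over an interval of length at most $\sqrt d$. Rescale these coordinates to $[0,1]$ and apply Lemma 8. On the set of inputs that produce a given bit pattern, $f$ varies by at most $2\Lambda\sqrt{rd}\,\Phi_r(\mathbf a/2)$.

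The indicator of a bit pattern is a single Heaviside neuron. Place these indicators in layer $L+1$, and weight each by a value that $f$ takes on the corresponding set. This proves the upper bound with $c_f'=2\Lambda\sqrt{rd}$. $\square$

## References

[1] I. Kong, J. Chen, S. Langer, J. Schmidt-Hieber. On the expressivity of deep Heaviside networks. arXiv:2505.00110 (2025).

[2] S. Khalife, H. Cheng, A. Basu. Neural networks with linear threshold activations: structure and algorithms. *Math. Program.* 206 (2024).

[3] S. Rajput, K. Sreenivasan, D. Papailiopoulos, A. Karbasi. An exponential improvement on the memorization capacity of deep threshold networks. arXiv:2106.07724 (2021).

[4] L. Jacques, J. N. Laska, P. T. Boufounos, R. G. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inform. Theory* 59 (2013).

[5] R. G. Baraniuk, S. Foucart, D. Needell, Y. Plan, M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. *IEEE Trans. Inform. Theory* 63 (2017).

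[6] I. Safran, D. Reichman, P. Valiant. How many neurons does it take to approximate the maximum? *Proc. SODA* (2024).

[7] A. Dutta, I. Safran, P. Valiant. The median is easier than it looks: approximation with a constant-depth, linear-width ReLU network. arXiv:2602.07219 (2026).

[8] K. Ball. The plank problem for symmetric bodies. *Invent. Math.* 104 (1991).

[9] T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.* 2 (1951).

[10] F. L. Nazarov. The Bang solution of the coefficient problem. *St. Petersburg Math. J.* 9 (1998).

[11] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23 (2013).

[12] E. H. Lieb. On the lowest eigenvalue of the Laplacian for the intersection of two domains. *Invent. Math.* 74 (1983).

[13] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22 (1976).

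[14] D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.* 63 (1978).

[15] W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms* 12 (1998).

[16] S. Guo, E. X. Fang, J. Lu. Vector balancing via directional total variation. Preprint (2026).
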